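# Textures hidden from a scattering transform: minimax estimation over scattering balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decay of wavelet coefficients characterises Besov spaces, and thereby determines how well their elements can be denoised. For cartoon images with $\mathbf C^\alpha$ edges, Cuvelle-Magar and Mallat proved a decay of the $\mathbf L^1$ norms of scattering coefficients computed with two orthogonal orientations. We ask how large the class of all images having this decay is. We prove that its minimax denoising error is $\sigma^{1+o(1)}$, as for bounded variation images, whereas the cartoon rate is $\sigma^{2\alpha/(\alpha+1)}$. For Schwartz wavelets this holds for every polynomial decay exponent. For band-limited wavelets it still holds when the decay is imposed at all depths of the scattering network simultaneously. The same exponent is obtained among the images whose small and large scattering norms are all close to those of a given cartoon. The proof constructs laminated textures of frequency $N$, which carry $N^{2-\delta}$ free signs and whose orthogonal scattering norms are below any prescribed power of $1/N$.

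## 1 Introduction

A family of coefficients is a useful prior for noise removal if it has two properties. The signals of interest must have small coefficients, and there must be few signals with small coefficients. In an orthonormal basis, the second property is read from the coefficient bounds, which explains the optimality of thresholding [7]. For a non-linear representation it is a separate problem.

A scattering transform iterates wavelet convolutions and moduli [3, 11]. Cuvelle-Magar and Mallat [6] proposed to describe geometric regularity with its $\mathbf L^1$ norms. They established the first property: if an image has $\mathbf C^\alpha$ edges, its norms along pairs of orthogonal orientations decay with any exponent $s<\alpha$. They argued that this decay alone does not give an optimal denoiser, and added terms which favour large values of the remaining norms. This paper studies the second property. How much does the decay of scattering norms reduce the denoising error, when every estimator is allowed? Can a faster decay, or more layers, reduce it further?

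The orthogonal norms vanish on images which vary in a single direction. One may thus expect a very fast decay to force an image to be locally one-dimensional. Section 3.1 proves that it does not. There are textures with almost one free sign per square wavelength whose orthogonal norms are negligible. Section 3.2 deduces the exact minimax exponent of the classes defined by this decay. It is the exponent of bounded variation images, which wavelet thresholding already reaches. The necessary background is reviewed in Section 2.

Mathematical work on scattering transforms has mostly concerned stability and the propagation of energy across layers [8, 11, 15]. Bruna and Mallat [4] studied the entropy of sets defined by scattering norms, in order to model stationary processes. The closest construction to ours comes from phase retrieval. Mallat and Waldspurger [12], and Alaifari, Daubechies, Grohs and Yin [1], showed that changing the phases of well separated components hardly changes a wavelet modulus. We borrow this mechanism. It gives many images with nearly equal scattering coefficients, but it does not make any of these coefficients small. For this we arrange the components as a laminate with separated scales, a geometry familiar from homogenisation [13]. The main difficulty is to preserve this structure through all subsequent moduli.

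## 2 Denoising over regularity classes

### 2.1 Minimax estimation

Images are real periodic functions on $[0,1]^2$, and $\|\cdot\|$ is the $\mathbf L^2$ norm. We write $\|f\|_{\rm Lip}=\|f\|_\infty+\|\nabla f\|_\infty$. The relation $A\sim B$ means that $A/B$ stays between two positive constants. We observe $g=f+dB$, where $dB$ is a Gaussian white noise of variance $\sigma^2$. The minimax error over a set $\Lambda$ is
$$\mathcal E(\sigma,\Lambda)=\inf_{\hat f}\sup_{f\in\Lambda}\mathbb E\|\hat f(g)-f\|^2 .$$

**Two reference rates.** A $\mathbf C^\alpha$ cartoon, or geometrically regular image, is uniformly Lipschitz $\alpha$ outside finitely many $\mathbf C^\alpha$ curves which do not meet tangentially. The minimax rate for such images is $\sigma^{2\alpha/(\alpha+1)}$ [9]. If we only know that $\|f\|_\infty\le R$ and that the total variation satisfies $\|f\|_{TV}\le R$, then wavelet thresholding gives [5, 7, 10]
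$$\mathcal E(\sigma,\Lambda)\le C\,\sigma|\log\sigma|\qquad(\sigma\le 1/2).\tag{1}$$

**Hypercubes.** Lower bounds follow from a classical argument [14].

**Lemma 2.1.** *Let $\phi_1,\dots,\phi_K$ be orthogonal, with $\|\phi_\ell\|\le\sigma$. If $\Lambda$ contains $f+\sum_\ell\varepsilon_\ell\phi_\ell$ for a fixed $f$ and all $\varepsilon\in\{-1,1\}^K$, then $\mathcal E(\sigma,\Lambda)\ge c\sum_\ell\|\phi_\ell\|^2$ for an absolute constant $c>0$.*

*Proof.* Draw the signs independently and uniformly. All information on $\varepsilon_\ell$ is in $\langle g-f,\phi_\ell\rangle$, whose signal to noise ratio is at most $1$. Any guess of $\varepsilon_\ell$ is thus wrong with probability at least $c=\mathbb P(\mathcal N(0,1)>1)$. When $\langle\hat f-f,\phi_\ell\rangle$ has the wrong sign, the squared error along $\phi_\ell$ is at least $\|\phi_\ell\|^2$. ∎

### 2.2 Directional wavelets and scattering norms

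We write $e(t)=e^{2\pi\mathrm it}$ and $\hat\psi(\omega)=\int\psi(u)e(-\omega\cdot u)\,du$. Let $\mathcal C=\{\omega\neq0:|\arg\omega|<\pi/4\}$.

**Definition 2.2.** A function $\psi$ with $\|\psi\|_1=1$ is a *directional wavelet* of integer order $\mu\ge2$ if $\hat\psi$ vanishes outside $\mathcal C$, is smooth in $\mathcal C$, and satisfies there
$$|\omega|^{|\beta|}\,|\partial^\beta\hat\psi(\omega)|\le C_\beta\min(|\omega|^\mu,|\omega|^{-\mu})\quad\text{for all }\beta\in\mathbb N^2.\tag{2}$$
It is *band-limited* if $\hat\psi$ is smooth on $\mathbb R^2$ and is non-zero exactly on $\{\omega\in\mathcal C:a<|\omega|<b\}$, where $b>2a>0$.

The cone gives the directional vanishing moments used in [6]. A Schwartz function whose Fourier transform vanishes outside $\mathcal C$ has every order $\mu$. The masked Morlet wavelet of the experiments in [6] has order $2$. The condition $b>2a$ only says that the dyadic bands cover all radii. They may overlap as much as one wishes.

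**Scattering paths.** For $0\le k<4$, let $\psi^k$ be the rotation of $\psi$ by $k\pi/4$, let $\psi^k_j(u)=2^{-2j}\psi^k(2^{-j}u)$, and let $k^\perp=k+2\bmod 4$. A path of length $m$ is a sequence $p=((j_1,k_1),\dots,(j_m,k_m))$ with $j_1<\dots<j_m\le0$. It defines the field
$$U[p]f=\big|\cdots\big|\,|f*\psi^{k_1}_{j_1}|*\psi^{k_2}_{j_2}\big|\cdots*\psi^{k_m}_{j_m}\big| .$$
Each layer $F\mapsto|F*\psi_j^k|$ is non-expansive in $\mathbf L^1$, $\mathbf L^2$ and $\mathbf L^\infty$.

We call $p$ *transverse* if $k_q=k_t^\perp$ for some $t<q$. We then set $j_\perp(p)=j_q$ for the smallest such $q$. The main theorem of [6] proves, for rapidly decaying wavelets, that a $\mathbf C^\alpha$ cartoon with $1\le\alpha\le2$ satisfies
$$\|U[p]f\|_1\le R\,2^{s\,j_\perp(p)}\tag{3}$$
on transverse paths of length $2$, for each $s<\alpha$ and some $R$.

**Definition 2.3** (scattering balls). The set $\Theta^D_s(R)$ consists of the images with $\|f\|_\infty\le R$ and $\|f\|_{TV}\le R$ which satisfy (3) on all transverse paths of length at most $D$. Its subset $\Theta^D_{s,\rm Lip}(R)$ is defined by $\|f\|_{\rm Lip}\le R$ and the stronger bound $\|U[p]f\|_1\le R\,2^{sj_1}$ on the same paths.

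We say that $(\psi,D)$ is *admissible* if $\psi$ is a directional wavelet and $D=2$, or if $\psi$ is band-limited and $D=\infty$.

## 3 Denoising over scattering balls

### 3.1 Laminated textures

An image whose frequencies are of order $N$ has about $N^2$ degrees of freedom. The following theorem shows that the transverse norms can be made negligible at an arbitrarily small cost in this exponent.

**Theorem 3.1.** *Let $(\psi,D)$ be admissible, $0<\delta<1$ and $M\in\mathbb N$. There is a constant $C$ such that the following holds for all large $N$. The torus has a tiling by $K\ge N^{2-\delta}$ equal parallelograms, of diameter $o(1)$, which support real functions $\varphi_1,\dots,\varphi_K$ with $C^{-1}\le K\|\varphi_\ell\|^2\le C$. For every choice of signs, $h_\varepsilon=\sum_\ell\varepsilon_\ell\varphi_\ell$ satisfies*
$$\|\partial^\beta h_\varepsilon\|_\infty\le CN^{|\beta|}\quad\text{for }|\beta|\le M,\tag{4}$$
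$$\|U[p]h_\varepsilon\|\le N^{-M}\quad\text{for every transverse path of length at most }D.\tag{5}$$

The proof is in Appendices A and B. We explain its two mechanisms.

**Elongated cells have a spectrum in one sector.** The textures are
$$h_\varepsilon(u)=2\,\varepsilon(u)\cos(2\pi\xi_0\cdot u)\,P(\xi_1\cdot u)\,S(\xi_2\cdot u).\tag{6}$$
The three frequencies belong to the sector $\Gamma=\{0<\arg\omega<\pi/4\}$. They satisfy $|\xi_0|\gg|\xi_1|\gg|\xi_2|$, with ratios which are small powers of $N$. The periodic functions $P$ and $S$ vanish to high order at the integers. Their zero lines delimit the cells on which the sign $\varepsilon(u)$ is constant.

The first modulus erases the cosine and the signs. Up to a negligible error, it leaves frequencies $n\xi_1+l\xi_2$ with $l$ bounded. Each of them is almost parallel to $\xi_1$ or exactly parallel to $\xi_2$. The orientations $2$ and $3$ see none of them, and every transverse path uses one of these two orientations.

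**Deep layers must avoid zeros.** A second convolution gives a complex field of two variables. Such a field typically has isolated zeros, where its modulus has a conical singularity whose spectrum spreads in all directions. We therefore need a single function $P$ whose iterated wavelet transforms stay away from zero along all paths with a non-negligible output.

For the low harmonics of $P$, a quantitative genericity argument provides this. To the high harmonics we give amplitudes of the form $\tau^{\sqrt n}$, with $\tau$ small. The lowest harmonic of each band then dominates. Since the square root is strictly concave, each modulus acts at leading order as a frequency shift, and this domination is passed on to the next layer.

### 3.2 Minimax error from small and large $\mathbf L^1$ norms

**Small norms.** Dividing the textures by $N$ gives a hypercube of Lipschitz images in the scattering ball. It is almost as large as the hypercubes which determine the minimax error of all Lipschitz images.

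**Theorem 3.2.** *Let $(\psi,D)$ be admissible, with $\psi$ of order $\mu$. Let $0<s<\mu$ and $R>0$. For every $\delta>0$ there are $c,C>0$ such that, for all small $\sigma$,*
$$c\,\sigma^{1+\delta}\le\mathcal E\big(\sigma,\Theta^D_{s,\rm Lip}(R)\big)\le\mathcal E\big(\sigma,\Theta^D_s(R)\big)\le C\,\sigma|\log\sigma| .$$
*For a Schwartz wavelet, and in particular a band-limited one, this holds for every $s>0$.*

The minimax exponent is thus $1$, whatever the decay exponent $s$. For band-limited wavelets it is also $1$ at each finite depth, because the balls decrease with $D$. The hypercube contains $e^{cK}$ images at mutual distances at least $c/N$, by the Varshamov–Gilbert bound [14]. The metric entropy of a scattering ball at precision $\epsilon$ is therefore at least $\epsilon^{-2+o(1)}$, compared with $\epsilon^{-2/\alpha}$ for cartoons.

**Large norms.** An edge creates norms of order $2^{j_1}$ along paths which follow its normal direction. These are the norms maximised in [6]. To include them, we constrain every norm from both sides. Let $\mathcal V^D_{s,\rho}(f)$ be the set of images $f'$ with $\|f'-f\|_{\rm Lip}\le\rho$ such that, on paths of length at most $D$,
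$$\Big|\,\|U[p]f'\|_1-\|U[p]f\|_1\Big|\le\begin{cases}\rho\,2^{j_1}&\text{for all }p,\\ \rho\,2^{s\,j_\perp(p)}&\text{for all transverse }p.\end{cases}\tag{7}$$

**Theorem 3.3.** *Let $(\psi,D)$ be admissible, with $\psi$ in the Schwartz class, and let $1\le\alpha\le2$. Let $f$ be bounded and uniformly Lipschitz $\alpha$ on some disc, for example any $\mathbf C^\alpha$ cartoon. For all $0<s<\alpha$ and $\rho,\delta>0$ there are $c,C>0$ such that, for all small $\sigma$,*
$$c\,\sigma^{1+\delta}\le\mathcal E\big(\sigma,\mathcal V^D_{s,\rho}(f)\big)\le C\,\sigma|\log\sigma| .$$

Both theorems are proved in Appendix C.

**Scope.** These results bound all estimators over classes defined by scattering norms. The conjecture of [6] concerns one estimator over cartoons only, and is a different question. An estimator could also exploit relations between norms which are finer than the tolerances (7). Beyond two layers, our proof needs a band-limited wavelet. We do not know whether Theorem 3.1 holds at infinite depth for every directional wavelet.

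## A Proof of Theorem 3.1 for two layers

We define the textures, approximate their first layer by functions whose spectrum is explicit, and then conclude for $D=2$.

We use the Remez inequality of Brudnyi and Ganzburg [2] in the following form. If $T\ne0$ is a polynomial of degree at most $d$, with $d\ge1$, and $\Omega$ is a ball of $\mathbb R^n$, then
$$\big|\{\omega\in\Omega:|T(\omega)|<t\sup\nolimits_\Omega|T|\}\big|\le C_{n,d}\,t^{1/d}\,|\Omega| .\tag{8}$$
The complex case follows by taking a real or imaginary part.

### A.1 Construction

Fix an integer $r\ge2$, numbers $0<\theta<1/4$ and $\gamma>0$, and a dyadic rational $\lambda>0$. For $D=2$ one may take $\gamma=\lambda=1$. For a large integer $J$, set
$$\eta=2^{-\theta J},\quad\tau=\eta^\gamma,\quad N=2^J\eta^{-4},\quad\zeta=\lambda(2,1),\quad\xi_1=2^J\zeta,\quad\xi_2=\lfloor2^J\eta^2\rfloor(3,1).$$
Constants may depend on $\psi$ and on the fixed parameters. They do not depend on $J$, the signs or the path. All limits are taken as $J\to\infty$.

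The vectors $\xi_1,\xi_2$ belong to $\mathbb Z^2\cap\Gamma$. Write $x=\xi_1\cdot u$ and $y=\xi_2\cdot u$. The lines $x\in\mathbb Z$ and $y\in\mathbb Z$ cut the torus into
$$K=|\det(\xi_1,\xi_2)|\sim N^2\eta^{10}$$
cells, of diameter $O(1/|\xi_2|)$.

Let $S(t)=\sin^{2r}(\pi t)$. It is a trigonometric polynomial of degree $r$, with $\hat S(\pm r)\neq0$. Let
$$P=S\,(1+V),\qquad V(x)=\sum_{n\ne0}v_n\,e(nx),$$
where
$$v_{-n}=\overline{v_n},\qquad\tfrac12\,10^{-n}\tau^{\sqrt n}\le|v_n|\le10^{-n}\tau^{\sqrt n}\quad(n\ge1).\tag{9}$$
Then $|V|\le2/9$ and $P\ge0$. All estimates in this appendix are uniform over such $V$. The texture is (6), with $\xi_0$ given by Lemma A.1 below.

**Profiles.** Put $z=\eta\cot\pi y$. A *profile* is a function $Q(x,z)$ which is a polynomial of degree at most $2r$ in $z$, with continuous $1$-periodic coefficients in $x$. Its Fourier coefficients in $x$ are polynomials $Q_n(z)$. We measure polynomials by their maximum $\|\cdot\|_\circ$ on the complex unit disc. A profile defines the image
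$$[Q](u)=S(y)\,Q(x,\eta\cot\pi y).$$

For $0\le d\le2r$, the function $S(y)z^d=\eta^d\cos^d(\pi y)\sin^{2r-d}(\pi y)$ is a trigonometric polynomial of degree at most $r$, bounded by $\eta^d$. Hence $\|[Q]\|_\infty\le C\sup_x\|Q(x,\cdot)\|_\circ$, and $[Q]$ only has frequencies $n\xi_1+l\xi_2$ with $|l|\le r$.

We call a function *laminar* if its spectrum is in $\Gamma\cup(-\Gamma)\cup\{0\}$. Since $|\xi_2|/|\xi_1|=O(\eta^2)$, every $[Q]$ is laminar for large $J$. Laminar functions are annihilated by $\psi_j^2$ and $\psi_j^3$, at all scales.

Finally, a direct calculation gives
$$\partial_y\big(S(y)Q\big)=\frac\pi\eta\,S(y)\,\big(2rz\,Q-(z^2+\eta^2)\,\partial_zQ\big).\tag{10}$$
This operation preserves polynomials of degree at most $2r$, on which it has norm $O(1/\eta)$.

### A.2 The first layer

**Lemma A.1.** *There is $\xi_0\in\mathbb Z^2$, with $|\xi_0-N(2,1)|\le N\eta$, with the following property. For each $(j,k)$ there are a number $0\le A\le C$ and a profile $Q$ such that, for all signs,*
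$$\big\|\,|h_\varepsilon*\psi_j^k|-A\,[Q]\,\big\|\le C\eta^{2r},\tag{11}$$
$$\sum_n\tau^{-\sqrt{(|n|-r)_+}}\,\|Q_n-\hat P(n)\|_\circ\le C\eta .\tag{12}$$
*If $k\in\{2,3\}$, then $A=0$.*

*Proof.* **Reduction to a differential operator.** Let $\omega_*=N(2,1)$ and $\nu=\min(2^jN,(2^jN)^{-1})$. The disc of centre $\omega_*$ and radius $N/2$ lies in $\Gamma$. On this disc, (2) gives $|\partial^\beta\hat\psi_j^k|\le C_\beta\,\nu N^{-|\beta|}$.

Let $T$ be the Taylor polynomial of degree $2r-1$ of $\hat\psi^k_j$ at $\omega_*$. Since $|\hat\psi_j^k|\le1$ and $\hat\psi^k_j=0$ on $-\Gamma$, we have on all of $\mathbb R^2$
$$|\hat\psi_j^k(\omega)-T(\omega)|\le C\Big(\frac{|\omega-\omega_*|}N\Big)^{2r},\qquad|\hat\psi^k_j(\omega)|\le C\Big(\frac{|\omega+\omega_*|}N\Big)^{2r}.$$

The envelope $E=P(x)S(y)$ vanishes to order $2r$ on cell boundaries. For $|\beta|\le2r$, its weak derivatives thus satisfy $\partial^\beta(\varepsilon E)=\varepsilon\,\partial^\beta E=O(2^{J|\beta|})$. Let $\xi_0$ be any lattice point in the disc $\Omega$ of centre $\omega_*$ and radius $N\eta$. We split the cosine into two exponentials and apply Plancherel's formula to each. This gives
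$$\Big\|h_\varepsilon*\psi_j^k-\varepsilon\,e(\xi_0\cdot u)\,T\Big(\xi_0+\frac\nabla{2\pi\mathrm i}\Big)E\Big\|\le C\Big(\eta+\frac{2^J}N\Big)^{2r}\le C\eta^{2r}.\tag{13}$$
If $\nu\le\eta^{2r}$ or $T=0$, the term containing $T$ is $O(\eta^{2r})$, and we take $A=0$ and $Q=P$. This includes $k\in\{2,3\}$. There remain $O(J)$ pairs $(j,k)$.

**Choice of $\xi_0$.** By (8), all remaining polynomials satisfy $|T|\ge2\eta\sup_\Omega|T|$ outside a subset of $\Omega$ of relative area $O(J\eta^{1/(2r)})=o(1)$. Take a point outside this subset and within $N\eta/2$ of $\omega_*$. Let $\xi_0$ be a nearest lattice point.

Equivalence of norms on polynomials gives $|\partial^\beta T|\le C(N\eta)^{-|\beta|}\sup_\Omega|T|$ on $\Omega$. Since $1/(N\eta)=o(\eta)$, we get $|T(\xi_0)|\ge\eta\sup_\Omega|T|$. Hence
$$|\partial^\beta T(\xi_0)|\le C\,|T(\xi_0)|\,(N\eta^2)^{-|\beta|}.$$
Set $A=|T(\xi_0)|$. We have $N\eta^2=2^J\eta^{-2}$ and $\nabla=\xi_1\partial_x+\xi_2\partial_y$. Thus (13) shows that $|h_\varepsilon*\psi_j^k|$ is within $C\eta^{2r}$ of $A|LE|$, where
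$$L=1+\sum_{0<|\beta|<2r}L_\beta\,\partial_x^{\beta_1}\partial_y^{\beta_2},\qquad|L_\beta|\le C\eta^{2|\beta|}.$$
The signs have disappeared.

**Expansion of the modulus.** Put $z_1=\eta\cot\pi x$ and $z_2=z$. By (10), $\eta^dS^{(d)}(y)/S(y)$ is a polynomial in $z$ of degree at most $d$, with bounded coefficients. Therefore
$$LE=S(x)S(y)\,(1+V+\eta H),$$
where $H$ is a polynomial in $(z_1,z_2)$ of total degree less than $2r$. Its coefficients are bounded linear combinations of $1,V,V',\dots,V^{(2r-1)}$.

Treat $x,z_1,z_2$ as independent variables. The series $\sum w_{n,\beta}\,e(nx)z_1^{\beta_1}z_2^{\beta_2}$, with norm $\sum\tau^{-\sqrt{|n|}}|w_{n,\beta}|$, form a Banach algebra because $\sqrt{|n|}$ is subadditive. In this algebra $V$ has norm at most $2/9$, and $H$ has bounded norm. The binomial series thus defines
$$Z=(1+V+\eta H)^{1/2}(1+V+\eta\overline H)^{1/2},$$
and $Z-1-V$ has norm $O(\eta)$. For $z_1,z_2\in[-1,1]$ we have $Z=|1+V+\eta H|$.

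Let $\tilde Z$ be the part of $Z$ of total degree less than $2r$ in $(z_1,z_2)$. For all real $z_1,z_2$,
$$\big|\,|1+V+\eta H|-\tilde Z\,\big|\le C\max(|z_1|,|z_2|)^{2r}.$$
Inside $[-1,1]^2$ this bounds the remainder of the series. Outside, it follows from the degrees of $H$ and $\tilde Z$. Since $S(x)S(y)\max(|z_1|,|z_2|)^{2r}\le\eta^{2r}$, we obtain (11) with $Q=S(x)\tilde Z$.

Each $S(x)z_1^{\beta_1}$ is a bounded trigonometric polynomial in $x$, which shifts harmonics by at most $r$. So $Q$ is a profile, and the bound on $Z-1-V$ gives (12). ∎

### A.3 Main proof for $D=2$

A transverse path of length $2$ has $k_1\in\{2,3\}$ or $k_2\in\{2,3\}$. In the first case $A=0$. In the second case the second wavelet annihilates $[Q]$. In both cases,
$$\|U[p]h_\varepsilon\|\le C\eta^{2r}.\tag{14}$$

Let $\varphi_\ell$ be the restriction of $2\cos(2\pi\xi_0\cdot u)E$ to cell number $\ell$. Its squared norm is the integral of $2E^2+2\cos(4\pi\xi_0\cdot u)E^2$ over this cell. The first term contributes a quantity of order $1/K$. An integration by parts bounds the second by $C2^J/(NK)=o(1/K)$. Hence $\|\varphi_\ell\|^2\sim1/K$. The bounds on $\partial^\beta(\varepsilon E)$ give (4) for $|\beta|\le2r$.

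We have $\eta=N^{-\theta/(1+4\theta)}$. Take $\theta=\delta/20$, so that $K\ge cN^{2-\delta/2}$. Then take $r$ with $2r\theta/(1+4\theta)\ge M+1$, so that (14) is $O(N^{-M-1})$. This proves the theorem along the geometric sequence $N=2^{(1+4\theta)J}$. For other values of $N$ we use the nearest term of this sequence. ∎

## B Proof of Theorem 3.1 for all depths

Let $\psi$ be band-limited. By Section A.3, it suffices to choose $\lambda$, $\gamma$ and $V$ so that (14) holds for all transverse paths. The proof has three stages. We first show that a layer maps a profile to a profile, up to $O(\eta^{2r})$, if the filtered profile is close to a non-vanishing function of $x$. We then verify this condition on coarse bands, and finally on fine bands.

### B.1 One layer acting on a profile

Choose $\lambda$ so that $a<|\zeta|<b/2$ and $2^in|\zeta|\notin\{a,b\}$ for all integers $i,n$. Any dyadic rational in the required interval, with a large enough odd numerator, has this property. We write scales as $j=i-J$ and define
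$$I_i=\{n\ge1:a<2^in|\zeta|<b\}.$$
For $k\in\{0,1\}$, we have $\hat\psi^k(2^in\zeta)\ne0$ exactly when $n\in I_i$.

Let $i_+$ be the largest $i$ with $2^i|\zeta|<b$. For $i\le i_+$, the set $I_i$ is an integer interval $[n_i,n_i+d_i]$ with $d_i\ge n_i-1$. Indeed, it contains $1$ if $i\ge0$, and it contains $2^{-i}$ and $2^{1-i}$ if $i<0$. If $i'>i$ and $n\in I_{i'}$, then $2^{i'-i}n\in I_i$, so $2n\le2d_i+1$. Therefore
$$I_{i'}\subset[1,d_i]\qquad(i<i'\le i_+).\tag{15}$$

**Lemma B.1.** *Fix $i\le i_+$ and $k\in\{0,1\}$. For large $J$ and every profile $Q$, we have $[Q]*\psi^k_{i-J}=[\mathsf WQ]$. The profile $\mathsf WQ$ has its harmonics in $I_i$, and*
$$\|(\mathsf WQ)_n-\hat\psi^k(2^in\zeta)\,Q_n\|_\circ\le C\eta\,\|Q_n\|_\circ .$$

*Proof.* The convolution multiplies $e(nx+ly)$ by $F_n(\eta^2l)$, where
$$F_n(t)=\hat\psi^k\big(2^in\zeta+t\,2^{i-J}\eta^{-2}\xi_2\big).$$
The vector $2^{-J}\eta^{-2}\xi_2$ is bounded. The points $2^in\zeta$ with $n\notin I_i$ stay at a positive distance from the support of $\hat\psi^k$. Since $|l|\le r$, these harmonics are annihilated for large $J$.

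For $n\in I_i$, interpolate $F_n$ at the $2r+1$ nodes $\eta^2l$. The interpolating polynomial has constant term $F_n(0)$. Its coefficients are bounded, since divided differences are bounded by derivatives. The convolution acts on $Q_n$ as this polynomial evaluated at the operator $\eta^2\partial_y/(2\pi\mathrm i)$, whose norm is $O(\eta)$ by (10). ∎

**Lemma B.2.** *Let $Q(z)$ have degree at most $2r$, and suppose that $\|Q-Q_*\|_\circ\le|Q_*|/2$ for a constant $Q_*\neq0$. Then $|Q|$ extends from $[-1,1]$ to a holomorphic function $\langle Q\rangle$ on the unit disc. Its Taylor polynomial $\mathsf MQ$ of degree $2r-1$ satisfies*
$$\big\|\mathsf MQ-|Q_*|\big\|_\circ\le C\|Q-Q_*\|_\circ,\qquad S(y)\,\big|\,|Q(z)|-\mathsf MQ(z)\big|\le C|Q_*|\,\eta^{2r}.$$

*Proof.* Put $Y=Q/Q_*-1$ and $Y^*(z)=\overline{Y(\bar z)}$. Then $\langle Q\rangle=|Q_*|(1+Y)^{1/2}(1+Y^*)^{1/2}$, and Cauchy's estimates give the first bound. For real $z$ we have $||Q(z)|-\mathsf MQ(z)|\le C|Q_*||z|^{2r}$. This follows from the Schwarz lemma if $|z|\le1$, and from the degrees if $|z|>1$. We conclude with $S(y)z^{2r}\le\eta^{2r}$. ∎

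Suppose that Lemma B.2 applies to $\mathsf WQ(x,\cdot)$ for every $x$, with $|Q_*|\le C$. Since $\mathsf M$ is continuous, $\mathsf{MW}Q$ is then a profile, and
$$\big\|\,|[Q]*\psi^k_{i-J}|-[\mathsf{MW}Q]\,\big\|_\infty\le C\eta^{2r}.\tag{16}$$

### B.2 Coarse bands

An index $i\le i_+$ is *coarse* if $n_i\le r$, and *fine* otherwise. There are finitely many coarse indices. If $i$ is coarse, so is every index between $i$ and $i_+$.

For functions of $x$, define
$$W_i^kG=\sum_{n\in I_i}\hat\psi^k(2^in\zeta)\,\hat G(n)\,e(nx).$$
Given coarse indices $i_2<\dots<i_m$ and orientations $k_2,\dots,k_m\in\{0,1\}$, set
$$G_2=W_{i_2}^{k_2}P,\qquad G_{t+1}=W_{i_{t+1}}^{k_{t+1}}|G_t| .$$

**Lemma B.3.** *There is $\gamma>0$ such that, for all large $J$, some $V$ satisfying (9) gives $\min_x|G_t(x)|\ge\eta^{1/2}$ for all these sequences and all $2\le t\le m$.*

*Proof.* Let $\Phi$ be a continuous map from a closed subset of a Euclidean space to a Euclidean space. Call $\Phi$ *non-concentrating* if, for each compact subset $\mathcal X$ of its domain, there are $C,c>0$ such that
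$$|\mathcal X\cap\Phi^{-1}(\mathcal Y)|\le C|\mathcal Y|^c\quad\text{for all Borel sets }\mathcal Y.$$
Here $|\cdot|$ is Lebesgue measure. Compositions of such maps are non-concentrating. We need two examples.

(a) *A real polynomial map whose differential is onto at some point.* Append linear coordinates to obtain a map between spaces of equal dimension, whose Jacobian $\mathcal J$ is a non-zero polynomial. By Bézout's theorem, each value has a bounded number of preimages where $\mathcal J\ne0$. The area formula then bounds the measure of the part of $\mathcal X\cap\Phi^{-1}(\mathcal Y)$ where $|\mathcal J|\ge t$ by $C|\mathcal Y|/t$. By (8), the rest has measure at most $Ct^{c'}$ for some $c'>0$. Optimising over $t$ proves the claim.

(b) *The map $X\mapsto\Pi_d\sqrt X$ on non-negative trigonometric polynomials of degree at most $d$*, where $\Pi_d$ projects onto degrees at most $d$. On a bounded set,
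$$\langle\Pi_d\sqrt X-\Pi_d\sqrt{X'},\,X-X'\rangle=\int(\sqrt X-\sqrt{X'})(X-X')\ge c\,\|X-X'\|^2 .$$
The map thus has a Lipschitz inverse there. Its domain and target have the same dimension, so it is non-concentrating.

Now identify the trigonometric polynomials having harmonics in $I_i$ with $\mathbb C^{d_i+1}$. For $i<i'\le i_+$, the map $G\mapsto W^{k'}_{i'}|G|$ on this space is the composition of three maps:

- The map $G\mapsto|G|^2$, with values in the real trigonometric polynomials of degree at most $d_i$. Its differential at $G=e(n_ix)$ is $\dot G\mapsto2\,{\rm Re}(e(-n_ix)\dot G)$, which is onto.
- The map (b), with $d=d_i$.
- The linear map $W_{i'}^{k'}$, which is onto $\mathbb C^{d_{i'}+1}$ by (15).

It is therefore non-concentrating.

Let $d=r+\max(n_i+d_i)$, the maximum being over coarse indices. The function $G_2$ depends only on $v=(v_1,\dots,v_d)\in\mathbb C^d$, and is real-affine in $v$. For $n\ge1$, the coefficient $\hat P(n)$ equals $\hat S(-r)v_{n+r}$ plus a function of $v_1,\dots,v_{n+r-1}$. This triangular structure shows that $v\mapsto G_2$ is onto. Hence every map $v\mapsto G_t$ is non-concentrating.

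In a bounded subset of $\mathbb C^{d_i+1}$, the polynomials with $\min|G|<\eta^{1/2}$ have measure $O(\eta^{1/2})$. Indeed, once the other coefficients are fixed, the first one must lie within $\eta^{1/2}$ of a curve of bounded length. There are finitely many sequences to consider. The points $v$ of the unit polydisc for which the conclusion fails thus have measure at most $C\eta^c$, where $C$ and $c$ do not depend on $\gamma$.

The points $v$ satisfying (9) have measure at least $c'\tau^{2d^{3/2}}$. For $\gamma=c/(4d^{3/2})$, this equals $c'\eta^{c/2}$, which exceeds $C\eta^c$ for large $J$. We choose $v$ outside the exceptional set, and the remaining coefficients arbitrarily within (9). ∎

We fix this $\gamma$ and this $V$ from now on.

### B.3 Fine bands

Let $I$ be a fixed finite integer interval, and let $n_0$ be a fixed integer with $n_0+\min I\ge0$. A profile depending on $J$ is *graded on $I$ with offset $n_0$* if
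$$Q_n=\tau^{\sqrt{n_0+n}}\,(\kappa_n+o(1))\qquad(n\in I).$$
Here the $\kappa_n$ are complex numbers, which may depend on $J$, with $|\kappa_n|\sim1$. The error is uniform on the unit disc.

For $n>r$ we have $\hat P(n)=\hat S(r)v_{n-r}+O(\tau^{\sqrt{n-r+1}})$. By (9) and (12), the profile of Lemma A.1 is therefore graded on each fixed fine band $I_i$, with offset $-r$.

**Lemma B.4.** *Fix $i\le i_+$ and $k\in\{0,1\}$, and let $Q$ be graded on $I_i$ with offset $n_0$. For large $J$, Lemma B.2 applies to $\mathsf WQ(x,\cdot)$ for every $x$, with $|Q_*|\le C$. Moreover, $\mathsf{MW}Q$ is graded on $[1,d_i]$ with offset $n_0+n_i$.*

*Proof.* By Lemma B.1, $\mathsf WQ$ is graded on $I_i$ with the same offset. Factor out its lowest harmonic:
$$\mathsf WQ=(\mathsf WQ)_{n_i}\,e(n_ix)\,(1+Y),\qquad Y=\sum_{n=1}^{d_i}Y_n(z)\,e(nx).$$
The functions $Y_n$ are holomorphic on the unit disc, and
$$Y_n=\tau^{w(n)}(\kappa_n'+o(1)),\qquad|\kappa'_n|\sim1,\qquad w(n)=\sqrt{n_0+n_i+n}-\sqrt{n_0+n_i}.$$
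Thus $Y=O(\tau^{w(1)})$. Uniformly in $x$, the polynomial $\mathsf WQ(x,\cdot)$ is a non-zero bounded constant times $1+o(1)$, which proves the first claim.

The holomorphic extension of its modulus is
$$\langle(\mathsf WQ)_{n_i}\rangle\,(1+Y)^{1/2}(1+Y^*)^{1/2}.$$
The first factor does not depend on $x$. It equals $\tau^{\sqrt{n_0+n_i}}(\kappa+o(1))$ with $\kappa\sim1$. Expand the other two factors. For $1\le n\le d_i$, the linear terms contribute $Y_n/2$ to harmonic $n$.

Any other contribution is a product of at least two factors $Y_\nu$ or $Y_\nu^*$, whose indices satisfy $\sum\pm\nu=n$. The function $w$ is increasing and strictly concave, with $w(0)=0$. Hence
$$\sum w(\nu)>w\Big(\sum\nu\Big)\ge w(n),$$
and each such product is $o(\tau^{w(n)})$. Choose an integer $q$ with $q\,w(1)>w(d_i)$. There are finitely many products with fewer than $q$ factors, and all the others sum to $O(\tau^{qw(1)})$.

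Harmonic $n$ of the extension is therefore $\tau^{\sqrt{n_0+n_i+n}}(\kappa\kappa_n'/2+o(1))$. Taylor truncation in $z$ is bounded, fixes constants and commutes with Fourier coefficients in $x$. It thus preserves this estimate. ∎

### B.4 Main proof for $D=\infty$

Let $p$ be transverse, and let $q$ be the first position where $k_q\in\{2,3\}$. If $q\le2$, then (14) follows from Lemma A.1. Suppose that $q\ge3$. It suffices to show that the field entering layer $q$ is within $C\eta^{2r}$ in $\mathbf L^2$ of a laminar function. This function is then annihilated, and the later layers are non-expansive.

Write $j_t=i_t-J$. Let $A$ and $Q^{(1)}$ be given by Lemma A.1 for $(j_1,k_1)$. Fix an integer $n_*>r$ with $\gamma\sqrt{n_*-r}\ge2r$, and an integer $i_-\le i_+$ with $2^{i_-}(n_*+1)|\zeta|\le a$.

If $i_2<i_-$, the second wavelet annihilates all harmonics $|n|\le n_*$. By (9) and (12),
$$\sum_{|n|>n_*}\|Q^{(1)}_n\|_\circ\le C\tau^{\sqrt{n_*-r}}\le C\eta^{2r}.$$
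The second field is then $O(\eta^{2r})$ in $\mathbf L^2$, and so are all later ones.

Suppose now that $i_2\ge i_-$. For each $2\le t<q$ with $i_t\le i_+$, we define $Q^{(t)}=\mathsf{MW}Q^{(t-1)}$, using the filter $(i_t,k_t)$. These indices increase within the fixed interval $[i_-,i_+]$. Only finitely many sequences occur, so all constants below are uniform. We verify that Lemma B.2 applies at each step.

- If $i_2$ is fine, then $Q^{(1)}$ is graded on $I_{i_2}$. By Lemma B.4 and (15), each step is legitimate, and its output is graded on the next band.
- If $i_2$ is coarse, we prove by induction that $\sup_x\|Q^{(t)}(x,\cdot)-|G_t(x)|\|_\circ\le C\eta$, with $G_1=P$. For $t=1$ this follows from (12). If it holds for $t-1$, Lemma B.1 gives $\|\mathsf WQ^{(t-1)}(x,\cdot)-G_t(x)\|_\circ\le C\eta$. We have $\eta^{1/2}\le|G_t(x)|\le C$ by Lemma B.3. Thus Lemma B.2 applies with $Q_*=G_t(x)$, and gives the estimate for $t$.

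In both cases, (11), (16) and non-expansiveness show that the field after layer $t$ is within $C\eta^{2r}$ of the laminar function $A[Q^{(t)}]$.

It remains to treat layers $2\le t<q$ with $i_t>i_+$. For $n\neq0$ and $|l|\le r$,
$$2^{j_t}|n\xi_1+l\xi_2|\ge2^{i_++1}(|\zeta|-C\eta^2)>b .$$
The first such layer therefore maps the image of a profile to a function of $y$ alone. All subsequent layers preserve functions of $y$, with no additional error. These functions are laminar, since $\xi_2\in\Gamma$. This proves (14), and hence the theorem. ∎

## C Proofs of Theorems 3.2 and 3.3

Both upper bounds follow from (1), after subtracting the known image $f$ in Theorem 3.3. For the lower bounds we may assume that $\delta<1$.

### C.1 Scattering balls

Apply Theorem 3.1 with $M\ge\mu$ and $M(1-s/\mu)\ge s$. By (2), (4) and Plancherel's formula,
$$\|U[p]h_\varepsilon\|\le\|h_\varepsilon*\psi_{j_1}^{k_1}\|\le C(2^{j_1}N)^\mu .$$
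On transverse paths of length at most $D$, a weighted geometric mean of this bound and (5) gives
$$\|U[p]h_\varepsilon\|_1\le C(2^{j_1}N)^s\,N^{-M(1-s/\mu)}\le C\,2^{sj_1}.\tag{17}$$
For a small enough constant $\kappa>0$, all images $f_\varepsilon=\kappa h_\varepsilon/N$ thus belong to $\Theta^D_{s,\rm Lip}(R)$.

Choose $N$ so that $\sigma=N^{-2+\delta/2}$. The orthogonal functions $\phi_\ell=\kappa\varphi_\ell/N$ satisfy $\|\phi_\ell\|\le C\kappa N^{-1}K^{-1/2}\le\sigma$, if $\kappa$ is small enough. Lemma 2.1 gives
$$\mathcal E\big(\sigma,\Theta^D_{s,\rm Lip}(R)\big)\ge cN^{-2}=c\,\sigma^{4/(4-\delta)}\ge c\,\sigma^{1+\delta}.\qquad∎$$

### C.2 Neighbourhoods of a cartoon

Since $\psi$ has every order, we can construct $f_\varepsilon$ as above, with the exponent $2$ in (17). Take concentric discs $B_1\subset B_2\subset B_3\subset B_4$ of distinct radii, such that $f$ is uniformly Lipschitz $\alpha$ on $B_4$. Let $0\le\chi\le1$ be smooth, supported in $B_1$ and equal to $1$ on a smaller disc. Put $w=\chi f_\varepsilon$. We prove that $f+w\in\mathcal V^D_{s,\rho}(f)$ for small $\kappa$ and large $N$.

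We have $\|w\|_{\rm Lip}\le C\kappa$. For any path,
$$\Delta(p):=\|U[p](f+w)-U[p]f\|_1\le\|w*\psi_{j_1}^{k_1}\|_1\le C\kappa\min(2^{j_1},N^{-1}).\tag{18}$$
This gives the first line of (7). Extending a path cannot increase $\Delta$. For the second line, we may thus suppose that $p$ is transverse and that its last scale is $j_m=j_\perp(p)$.

**The cut-off.** The first moments of $\psi$ vanish. For any Lipschitz function $F$,
$$(\chi(u-v)-\chi(u))F(u-v)=-F(u)\,\nabla\chi(u)\cdot v+O(|v|^2\|F\|_{\rm Lip}).$$
It follows that $\|(\chi F)*\psi_j^k-\chi\,(F*\psi_j^k)\|_\infty\le C2^{2j}\|F\|_{\rm Lip}$. Layers do not increase Lipschitz norms, and multiplication by $\chi$ commutes with the modulus. Summing over the increasing scales of $p$ and using (17), we get
$$\|U[p]w\|_1\le\|U[p]f_\varepsilon\|_1+C2^{2j_m}\le C2^{2j_m}.\tag{19}$$

**Interaction with $f$.** For $t=1,2$, let $\Psi_t=|\psi^{k_t}_{j_t}|*\dots*|\psi^{k_m}_{j_m}|$. It is a probability density, whose second moment is at most $C(2^{j_1}+\dots+2^{j_m})^2\le C2^{2j_m}$. Its mass outside a fixed disc centred at the origin is therefore $O(2^{2j_m})$.

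Outside $B_2$, this gives
$$|U[p](f+w)-U[p]f|\le|w|*\Psi_1\le C2^{2j_m}.$$
On $B_3$, the vanishing moments give $|f*\psi^{k_1}_{j_1}|\le C2^{\alpha j_1}$. Hence $|f*\psi^{k_1}_{j_1}|*\Psi_2\le C2^{\alpha j_m}$ on $B_2$. This function bounds both $U[p]f$ and $|U[p](f+w)-U[p]w|$ pointwise. Together with (19), these estimates give $\Delta(p)\le C2^{\alpha j_m}$. Combining this with (18), we obtain for large $N$
$$\Delta(p)\le C\,2^{sj_m}N^{-(1-s/\alpha)}\le\rho\,2^{sj_m}.$$

The set $\mathcal V^D_{s,\rho}(f)$ thus contains the hypercube $f+\sum_\ell\varepsilon_\ell\chi\phi_\ell$. Its generators are orthogonal, with norms at most $\sigma$. Since the cells have diameter $o(1)$, a fixed proportion of them lie in $\{\chi=1\}$. Hence $\sum_\ell\|\chi\phi_\ell\|^2\ge cN^{-2}$, and Lemma 2.1 gives the lower bound. ∎

## References

[1] R. Alaifari, I. Daubechies, P. Grohs and R. Yin. Stable phase retrieval in infinite dimensions. *Foundations of Computational Mathematics*, 19, 2019.

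[2] Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

[3] J. Bruna and S. Mallat. Invariant scattering convolution networks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 35, 2013.

[4] J. Bruna and S. Mallat. Multiscale sparse microcanonical models. *Mathematical Statistics and Learning*, 1, 2018.

[5] A. Cohen, R. DeVore, P. Petrushev and H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *American Journal of Mathematics*, 121, 1999.

[6] N. Cuvelle-Magar and S. Mallat. Beyond sparse denoising in frames: minimax estimation with a scattering transform. arXiv:2510.19612, 2025.

[7] D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

[8] M. Getter. Universal admissibility for scattering transforms. arXiv:2608.18064, 2026.

[9] A. Korostelev and A. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

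[10] S. Mallat. *A Wavelet Tour of Signal Processing*, third edition, Chapter 11. Academic Press, 2009.

[11] S. Mallat. Group invariant scattering. *Communications on Pure and Applied Mathematics*, 65, 2012.

[12] S. Mallat and I. Waldspurger. Phase retrieval for the Cauchy wavelet transform. *Journal of Fourier Analysis and Applications*, 21, 2015.

[13] G. Milton. *The Theory of Composites*. Cambridge University Press, 2002.

[14] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] I. Waldspurger. Exponential decay of scattering coefficients. *International Conference on Sampling Theory and Applications*, 2017.
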